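# Sharp Reverse Free Functional Inequalities for Convex Potentials, and the Marcenko-Pastur Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-dimensional free probability, the semicircular law saturates the usual functional inequalities. This paper determines the opposite extreme among the equilibrium measures of convex potentials on the line, the value $+\infty$ being allowed. For this class we prove a lower bound on the free entropy at given variance, a reverse Santaló (Mahler) inequality, a reverse Brunn-Minkowski inequality for a potential and its reflection, and a free Poincaré inequality depending only on the length of the support. All four are sharp, and the Marcenko-Pastur law with a hard edge is extremal in each. The first two are also obtained with their sharp constants for even potentials. The last part finds the smallest volume product of a unitarily invariant convex body of $n\times n$ Hermitian matrices, up to a factor $e^{o(n^2)}$.

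## 1. Introduction

Several inequalities saturated by Gaussian measures can be reversed under a convexity assumption. Let $V$ be convex on $\mathbb R$. If $e^{-V}$ is a probability density with variance $v$, then
$$\int Ve^{-V}dx\ge \tfrac12\log v+1,$$
as shown by Melbourne, Nayar and Roberto [MNR]. If $V^*(y)=\sup_x(xy-V(x))$ is the Legendre transform, the functional Mahler inequality of Fradelizi and Meyer [FM] reads
$$\int e^{-V}dx\int e^{-V^*}dy\ge e,$$
with $4$ in place of $e$ for even $V$. Finally, for
$$\widetilde V(z)=\inf_{c\in\mathbb R}\tfrac12\big(V(c+z)+V(c-z)\big),\tag{1.1}$$
Colesanti's form [C] of the Rogers-Shephard inequality is $\int e^{-\widetilde V}\le2\int e^{-V}$. The one-sided exponential law is extremal in all three. In higher dimension, the sharp entropy bound and Mahler's conjecture for general convex bodies are the subject of the recent preprints [O1], [O2].

In the free setting, entropy and energy are
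$$\Sigma(\mu)=\iint\log|x-y|\,\mu(dx)\mu(dy),\qquad E_V(\mu)=\int V\,d\mu-\Sigma(\mu).$$
We write $\mu_V$ for the probability measure minimizing $E_V$, and $E(V)=E_V(\mu_V)$. Ledoux and Popescu [LP] gave direct proofs of the free transportation, Log-Sobolev, HWI, Brunn-Minkowski and Poincaré inequalities. Their sharp constants on the line come from the semicircular law, and they treat the Marcenko-Pastur law as a reference measure on the half-line. The semicircular law also gives equality in the well-known bound $\Sigma\le\frac12\log\operatorname{Var}-\frac14$. It does so again in the free Santaló inequality $E(V)+E(V^*)\ge\frac32$, proved under a centering condition by Diez [D].

We ask how far from semicircular $\mu_V$ can be when $V$ is merely convex. The answer is given by the other law of [LP]. For convex potentials $V$, as defined in Section 2, we prove
$$\Sigma(\mu_V)\ge\tfrac12\log\operatorname{Var}(\mu_V)-\tfrac12,\tag{1.2}$$
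$$E(V)+E(V^*)\le2\qquad(V\text{ finite near }0),\tag{1.3}$$
$$E(\widetilde V)\ge E(V)-\log\frac\pi2 .\tag{1.4}$$
Each is an equality for a suitable potential which is linear on a half-line and infinite elsewhere. For even potentials we find the better constants in (1.2) and (1.3). We also remove uniform convexity from the first Poincaré inequality of [LP], in the spirit of the Payne-Weinberger inequality [PW]. The sharp constant there is given by the root of an equation involving a Bessel function.

Random matrix approximation suggests such inequalities with some constants, but it misses the sharp ones, since simplices and cubes are not unitarily invariant. For instance, the optimal bound of [O1] formally gives (1.2) with $\frac14+\frac12\log\frac{2\pi}e\approx0.669$ as the constant subtracted. Our proofs are direct, and they give information on matrices in return. Normalized by the Euclidean ball and taken per dimension, the volume product of a simplex tends to $e/2\pi\approx0.433$, and that of a cube to $2/\pi$. We show that for unitarily invariant bodies of Hermitian matrices the infimum tends to $e^{-1/2}\approx0.607$, and to $\pi/4$ in the symmetric case.

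Section 2 describes the equilibrium measures of convex potentials as mixtures of a one-parameter family. Sections 3, 4 and 5 prove (1.2), (1.3) and (1.4) respectively. Section 6 contains the Poincaré inequality, and Section 7 the result on convex bodies.

## 2. Equilibrium Measures of Convex Potentials

A *convex potential* is a lower semicontinuous convex function $V:\mathbb R\to\mathbb R\cup\{+\infty\}$ which is finite on a nondegenerate interval and tends to $+\infty$ at $\pm\infty$. It grows at least linearly. Set $U_\mu(x)=2\int\log|x-y|\,\mu(dy)$.

We use the following facts from [ST, Chapters I and IV]. The minimizer $\mu_V$ exists and is unique. Its support is a compact interval $[a,b]$ on which $V$ is finite. Among compactly supported probability measures of finite energy, it is characterized by the existence of a constant $C$ such that
$$V-U_{\mu_V}\ge C\ \text{ quasi-everywhere, with equality quasi-everywhere on the support.}\tag{2.1}$$
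The support of $\mu_{V/s}$ increases with $s>0$. The class of measures $\mu_V$ is invariant under affine maps, so we may often assume $[a,b]=[-2,2]$.

Throughout, a *Marcenko-Pastur law* means an affine image of $\frac1{2\pi}\sqrt{(4-x)/x}\,dx$ on $[0,4]$. This is the equilibrium measure of the potential equal to $x$ on $[0,\infty)$ and to $+\infty$ elsewhere. The endpoint where the density is unbounded is its hard edge.

On $[-2,2]$ write $x=2\cos\theta$ with $\theta\in[0,\pi]$, and put $\gamma_k(\mu)=2\int\cos k\theta\,d\mu$. The Chebyshev expansion of the logarithmic kernel (see [LP, Section 3]) gives, for a probability measure $\mu$,
$$U_\mu\sim-2\sum_{k\ge1}\frac{\gamma_k}k\cos k\theta,\qquad \Sigma(\mu)=-\frac12\sum_{k\ge1}\frac{\gamma_k^2}k.\tag{2.2}$$
The mean of $\mu$ is $\gamma_1$ and its variance is $2+\gamma_2-\gamma_1^2$.

For $t=\cos\varphi$ with $0<\varphi<\pi$, let $\mu_t$ be the measure on $[-2,2]$ with density
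$$g_t(x)=\frac1{2\pi\sin\varphi}\operatorname{artanh}\frac{\sin\theta\sin\varphi}{1-t\cos\theta},\tag{2.3}$$
and let
$$V_t(x)=\frac{\pi(x-2t)_+-\varphi\,(x-2t)}{\sin\varphi}.$$
For $t=\pm1$ we take the limit $g_t=\sin\theta/(2\pi(1-t\cos\theta))$. Thus $\mu_{\pm1}$ are the two Marcenko-Pastur laws on $[-2,2]$, with hard edge at $\pm2$. We abbreviate $\gamma_k(t)=\gamma_k(\mu_t)$.

The next statement serves as a localization lemma. Through the Cauchy transform, its second part corresponds to Robertson's representation of typically real functions [R]. We give a direct proof.

**Theorem 1.**

1. *For $t\in[-1,1]$, $\mu_t$ is a probability measure with*
$$\gamma_1(t)=t,\qquad\gamma_2(t)=-\tfrac43(1-t^2),\qquad\sum_{k\ge2}\frac{\gamma_k(t)^2}k=1-t^2.\tag{2.4}$$
*For $|t|<1$, the function $V_t-U_{\mu_t}$ is constant on $[-2,2]$.*
2. *A probability measure $\mu$ with support $[-2,2]$ is the equilibrium measure of a convex potential if and only if $\mu=\int\mu_t\,m(dt)$ for a probability measure $m$ on $[-1,1]$.*

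*Proof.* 1. In the variable $\theta$ we have $\mu_{\pm1}=(1\pm\cos\theta)\,d\theta/\pi$, which settles $t=\pm1$.

Let $|t|<1$, and set $s_n=\sin n\varphi$, $u_n=s_n/(ns_1)$ for $n\ge1$, and $u_0=0$. The identity
$$\sum_{n\ge1}\frac{\sin n\theta\sin n\varphi}n=\frac14\log\frac{1-\cos(\theta+\varphi)}{1-\cos(\theta-\varphi)}$$
shows that $\pi g_t=\sum u_n\sin n\theta$. Multiplying by $2\sin\theta$, we find that $\mu_t$ has mass $1$ and that
$$\gamma_k(t)=u_{k+1}-u_{k-1}.$$
This gives $\gamma_1$ and $\gamma_2$. Since $s_{k+1}s_{k-1}=s_k^2-s_1^2$,
$$s_1^2\sum_{k\ge1}\frac{\gamma_k(t)^2}k=\frac{s_2^2}4+\sum_{k\ge2}\left(\frac{s_{k+1}^2}{k(k+1)^2}+\frac{s_{k-1}^2}{k(k-1)^2}-\frac{2(s_k^2-s_1^2)}{k(k^2-1)}\right).$$
On the right, the coefficient of $s_n^2$ vanishes for each $n\ge2$. That of $s_1^2$ is $\frac12+\sum_{k\ge2}\frac2{k(k^2-1)}=1$. This proves (2.4).

The derivative of $V_t(2\cos\theta)$ is $-2\sin\theta\,(\pi\mathbf 1_{\theta<\varphi}-\varphi)/s_1$, whose $k$-th sine coefficient is $2(u_{k+1}-u_{k-1})$. By (2.2), the continuous functions $V_t$ and $U_{\mu_t}$ differ by a constant on $[-2,2]$.

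2. On $[-2,2]$ we have $0\le V_t\le4$ and $U_{\mu_{\pm1}}(x)=\mp x$. The functions $U_{\mu_t}$ are therefore convex, continuous and uniformly bounded there. By (2.1), a mixture $\mu$ is the equilibrium measure of $U_\mu$, extended by $+\infty$ outside $[-2,2]$.

Conversely, let $\mu=\mu_V$ and $\beta=\gamma_1(\mu)$. As $V$ is convex and continuous on $[-2,2]$, it equals an affine function minus $\int_{(-2,2)}G(x,y)V''(dy)$, where
$$G(x,y)=\tfrac14(2+x\wedge y)(2-x\vee y)\le\tfrac14(4-y^2),\qquad\int(4-y^2)V''(dy)<\infty.$$
Up to an affine function, $-G(\cdot,2t)$ equals $\frac{\sin\varphi}\pi V_t$. Let $m_0$ be the image of $\frac{\sin\varphi}\pi V''(dy)$ under $t=y/2$. It is a positive measure on $(-1,1)$, not yet known to be finite. Comparing cosine coefficients in (2.1) gives
$$\gamma_k(\mu)=\int\gamma_k(t)\,m_0(dt),\qquad\int|\gamma_k(t)|\,m_0(dt)=O(k),\qquad k\ge2.\tag{2.5}$$

For $-1<z<1$, the sum $P_\mu(z)=1+\sum\gamma_k(\mu)z^k$ is a Poisson integral of $\mu$, so it is nonnegative. Summing the series for $\mu_t$ gives
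$$P_{\mu_t}(z)=\frac{1-z^2}{z\sin\varphi}\arctan\frac{z\sin\varphi}{1-tz}\le\frac{1-z^2}{1-tz}\le1+tz .$$
By (2.5),
$$\int\big(1+tz-P_{\mu_t}(z)\big)m_0(dt)=1+\beta z-P_\mu(z)\le1+\beta z.$$
The integrand is nonnegative and tends to $1\pm t$ as $z\to\pm1$. By Fatou's lemma, the two numbers
$$\alpha_\pm=\frac12\Big(1\pm\beta-\int(1\pm t)\,m_0(dt)\Big)$$
are nonnegative. Hence $m=m_0+\alpha_+\delta_1+\alpha_-\delta_{-1}$ is a probability measure with mean $\beta$. The measures $\mu$ and $\int\mu_t\,m(dt)$ have the same coefficients $\gamma_k$, so they coincide. ∎

We also need a decomposition into arcsine laws. It is due to Buyarov and Rakhmanov [BR] and involves the Mhaskar-Saff functional [ST, Chapter IV]. We include a proof covering our potentials.

Let $\omega_I$ be the arcsine law of $I=[c-2r,c+2r]$. It has variance $2r^2$ and satisfies
$$\int\log|x-y|\,\omega_I(dy)\ge\log r\quad\text{for all }x,\text{ with equality on }I.\tag{2.6}$$
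Set
$$A_V(r)=\inf_c\frac1\pi\int_0^\pi V(c+2r\cos\theta)\,d\theta.$$

**Proposition 1.** *Let $V$ be a convex potential, and let $I_s=[c_s-2r_s,c_s+2r_s]$ be the support of $\mu_{V/s}$. Then*
$$\mu_V=\int_0^1\omega_{I_s}\,ds,\qquad\Sigma(\mu_V)=\int_0^12s\log r_s\,ds,\qquad E(V)=\int_0^1\inf_{r>0}\big(A_V(r)-2s\log r\big)\,ds.$$

*Proof.* Put $\nu_s=s\mu_{V/s}$. By (2.1), $V-U_{\nu_s}\ge C_s$ quasi-everywhere for some $C_s$, with equality quasi-everywhere on $I_s$. Integrating against $\omega_I$ and using (2.6), we get $\int V\,d\omega_I-2s\log r\ge C_s$, with equality for $I=I_s$. Thus $C_s=\inf_r(A_V(r)-2s\log r)$. This function of $s$ is concave, and bounded on $(0,1]$.

By the expansion behind (2.2), a signed measure $\nu$ of finite energy on $I_1$ satisfies $\Sigma(\nu)\le\nu(\mathbb R)^2\log r_1$. So for $0<s<s'\le1$,
$$E_V(\nu_{s'})-E_V(\nu_s)=\int(V-U_{\nu_s})\,d(\nu_{s'}-\nu_s)-\Sigma(\nu_{s'}-\nu_s)\ge C_s(s'-s)-(s'-s)^2\log r_1.$$
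Also $E_V(\nu_\varepsilon)\ge(\varepsilon-\varepsilon^2)\min V+\varepsilon^2E(V)$. Summing over fine partitions of $[\varepsilon,1]$ and letting $\varepsilon\to0$ gives $E(V)\ge\int_0^1C_s\,ds$.

Since the intervals $I_s$ are nested, (2.6) shows that $\mu=\int_0^1\omega_{I_s}ds$ satisfies $\Sigma(\mu)=\int_0^12s\log r_s\,ds$. Therefore $E_V(\mu)=\int_0^1C_s\,ds\le E(V)$, and $\mu=\mu_V$. ∎

Write $\iota_J$ for the function equal to $0$ on $J$ and to $+\infty$ elsewhere. Proposition 1 yields the values
$$E(x+\iota_{[0,\infty)})=\frac32,\qquad E(|x|)=\frac32-\log\frac\pi2,\qquad E(\iota_{[-1,1]})=\log2.\tag{2.7}$$

## 3. Reverse Entropy Inequality

**Theorem 2 (Entropy and variance).** *Let $V$ be a convex potential and let $[a,b]$ be the support of $\mu_V$.*

1. *We have*
$$\Sigma(\mu_V)\ge\tfrac12\log\operatorname{Var}(\mu_V)-\tfrac12,$$
*with equality if and only if $\mu_V$ is a Marcenko-Pastur law.*
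2. *We have $\Sigma(\mu_V)\ge\log\frac{b-a}4-\frac12$, and every point of $[a,b]$ lies within three standard deviations of the mean. Marcenko-Pastur laws attain both bounds.*
3. *If $V$ is even, then*
$$\Sigma(\mu_V)\ge\tfrac12\log\operatorname{Var}(\mu_V)-\tfrac12\log2,$$
*with equality if and only if $\mu_V$ is an arcsine law.*

*Proof.* 1. Assume $[a,b]=[-2,2]$ and take $m$ from Theorem 1. Set $\beta=\int t\,dm$ and $y=\int(1-t^2)\,dm$. By (2.4), the variance is $v=2-\frac43y-\beta^2$. By (2.2), (2.4) and Jensen's inequality,
$$-2\Sigma(\mu_V)=\beta^2+\sum_{k\ge2}\frac1k\Big(\int\gamma_k(t)\,dm\Big)^2\le\beta^2+y=2-v-\frac y3\le1-\log v.\tag{3.1}$$
Equality requires $y=0$ and $v=1$, which means $m=\delta_{\pm1}$. These two measures do give equality.

2. Since $y\le1-\beta^2$, (3.1) gives $-2\Sigma(\mu_V)\le1$. Moreover $9v\ge6+3\beta^2\ge(2+|\beta|)^2$. All of these are equalities for $m=\delta_{\pm1}$.

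3. Here the intervals $I_s$ of Proposition 1 are centered, so $\operatorname{Var}(\mu_V)=2\int_0^1r_s^2\,ds$. The same proposition applied to $V/\tau$ gives
$$L(\tau):=2\Sigma(\mu_{V/\tau})=\frac1{\tau^2}\int_0^\tau2s\log r_s^2\,ds.$$
By (2.2) and part 2, $z(\tau)=\log r_\tau^2-L(\tau)$ lies in $[0,1]$. On this interval $1+2z\ge e^z$, with equality only at $0$. As $L'=2z/\tau$ almost everywhere,
$$(\tau e^L)'=e^L(1+2z)\ge e^{L+z}=r_\tau^2 .$$
Integration over $(0,1]$ gives $e^{2\Sigma(\mu_V)}\ge\operatorname{Var}(\mu_V)/2$. Equality forces $z=0$ almost everywhere. Then $r_s$ is constant almost everywhere on $(0,1)$, and $\mu_V$ is an arcsine law. The converse follows from (2.6). ∎

## 4. Reverse Santaló Inequality

The proof of (1.3) compares $\mu_V$ with laws on three points. We say that $\kappa$ *dominates* $\mu$ if $\int W\,d\mu\le\int W\,d\kappa$ for every convex $W$.

For $x=(x_-,x_0,x_+)\in\mathbb R^3$, let
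$$\kappa_x=\tfrac14\delta_{x_-}+\tfrac12\delta_{x_0}+\tfrac14\delta_{x_+}.$$
Equip $\mathbb R^3$ with the inner product having weights $\frac14,\frac12,\frac14$. Write $\bar x$ for the mean of $\kappa_x$, identified with a constant vector when needed, and $\check x=(x_+,x_0,x_-)$. Define
$$Q(x)=\bar x^2-\langle x,\check x\rangle .$$
The vectors $(1,1,1)$, $e_1=(-\sqrt2,0,\sqrt2)$ and $e_2=(-1,1,-1)$ are orthonormal. For $x=\bar x+pe_1+qe_2$ we have $Q(x)=p^2-q^2$.

On the open cone $\Lambda=\{p>|q|\}$, the gradient of $\frac12\log Q$ is
$$x^\sharp=\frac{\bar x-\check x}{Q(x)}=\frac{pe_1-qe_2}{Q(x)}.$$
For $x,y\in\Lambda$, with coordinates $(p,q)$ and $(p',q')$,
$$\langle x,x^\sharp\rangle=1,\qquad\langle x^\sharp,y^\sharp\rangle=\frac{pp'+qq'}{Q(x)Q(y)}\ge\frac1{\sqrt{Q(x)Q(y)}}.\tag{4.1}$$
The inequality holds because $pp'+qq'>0$ and $(pp'+qq')^2-Q(x)Q(y)=(pq'+qp')^2$. We also record that
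$$(x^\sharp_0-x^\sharp_-)(x_0-x_-)=\frac{(x_+-x_0)(x_0-x_-)}{Q(x)}.\tag{4.2}$$

The link between $Q$ and the free entropy is the following.

**Proposition 2.** *Let $x_-\le x_0\le x_+$ and $x_-<x_+$. Then $\kappa_x$ dominates a probability measure $\mu$ such that*
$$\Sigma(\mu)\ge\tfrac12\log Q(x)-\tfrac12 .$$
*The inequality is strict if $x_-<x_0<x_+$. Otherwise $\mu$ is the Marcenko-Pastur law on $[x_-,x_+]$ with hard edge at $x_0$.*

*Proof.* After an affine change, $x=(-2,2t,2)$ with $t=\cos\varphi$. Put $\sigma=\sin\varphi$, so that $\bar x=t$ and $Q(x)=1+\sigma^2$. Define
$$\lambda_t=(1+t\cos\theta)\frac{d\theta}\pi,\qquad\mu=\Big(1-\frac\sigma2\Big)\lambda_t+\frac\sigma2\,\mu_t .$$
Then $\mu$ has mean $t$, and (2.2) and (2.4) give
$$2\Sigma(\mu)+1=\sigma^2-\frac{\sigma^4}4\ge\log(1+\sigma^2).$$
Indeed, the derivative of $w-w^2/4-\log(1+w)$ is $\frac{w(1-w)}{2(1+w)}$. In particular the inequality is strict for $\sigma>0$.

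It remains to prove domination. On $[-2,2]$, a convex function lies below its piecewise affine interpolant at $-2,2t,2$. Since the means agree, the case $|t|=1$ follows. For $|t|<1$ it suffices to show that
$$\int(u-2t)_+\,\mu(du)\le\frac{1-t}2.\tag{4.3}$$
A direct computation gives
$$\pi\int(u-2t)_+\,\lambda_t(du)=2\int_0^\varphi(\cos\theta-t)(1+t\cos\theta)\,d\theta=\sigma-t\varphi+\sigma^3 .$$
By Theorem 1 and Parseval's identity,
$$\pi\int(u-2t)_+\,(\lambda_t-\mu_t)(du)=\sigma\int V_t\,d(\lambda_t-\mu_t)=\sigma\sum_{k\ge2}\frac{\gamma_k(t)^2}k=\sigma^3 .$$
So (4.3) is equivalent to $\sigma^3-\sigma^4/2\le\frac\pi2(1-t)-\sigma+t\varphi$. This follows from
$$\frac\pi2(1-t)-\sigma+t\varphi=\int_{|t|}^1\arcsin u\,du\ge\frac{\sigma^2}2\ge\sigma^3-\frac{\sigma^4}2,$$
where the last step is $\sigma^2(1-\sigma)^2\ge0$. ∎

If $V$ is a convex potential which is finite near $0$, then so is $V^*$.

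**Theorem 3 (Free Mahler inequality).** *Let $V$ be a convex potential which is finite near $0$.*

1. *We have*
$$E(V)+E(V^*)\le2.$$
*Equality holds if and only if $V(x)=\lambda x+c$ on $\{\lambda x\ge-1\}$ and $V=+\infty$ elsewhere, for some $\lambda\ne0$ and $c\in\mathbb R$.*
2. *If $V$ is even, then*
$$E(V)+E(V^*)\le\frac32+\log\frac4\pi .$$
*Equality holds if and only if $V$ or $V^*$ has the form $\lambda|x|+c$ with $\lambda>0$.*

*Proof.* 1. The function $x\mapsto\int V\,d\kappa_x-\frac12\log Q(x)$ is lower semicontinuous on $\Lambda$ and finite somewhere. It tends to $+\infty$ at infinity and at the boundary of $\Lambda$. Let $x$ be a minimizer.

The first order condition says that $x_i^\sharp\in\partial V(x_i)$ for $i\in\{-,0,+\}$. Since $\partial V$ is monotone and $x_-<x_+$, (4.2) shows that $x_-\le x_0\le x_+$. Let $y$ be obtained from $V^*$ in the same way, and put $u=(Q(x)Q(y))^{-1/2}$. By Proposition 2,
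$$E(V)+E(V^*)\le\int V\,d\kappa_x+\int V^*d\kappa_y+1+\log u.\tag{4.4}$$

We now use Young's inequality in the manner of Gozlan's transport formulation of inverse Santaló inequalities [G]. Its equality case, together with (4.1), gives
$$\int V\,d\kappa_x=1-\int V^*d\kappa_{x^\sharp},\qquad\int V^*d\kappa_y=1-\int V\,d\kappa_{y^\sharp}.$$
The inequality itself gives
$$\int V^*d\kappa_{x^\sharp}+\int V\,d\kappa_{y^\sharp}\ge\langle x^\sharp,y^\sharp\rangle\ge u.\tag{4.5}$$
Hence $E(V)+E(V^*)\le3-u+\log u\le2$.

The sum $E(V)+E(V^*)$ is unchanged when $V$ is replaced by $V(\lambda\,\cdot)+c$. For $V=x+\iota_{[-1,\infty)}$ we have $V^*=1-y+\iota_{(-\infty,1]}$, and (2.7) gives $E(V)+E(V^*)=\frac12+\frac32$.

Conversely, suppose that equality holds. Then $u=1$. By Proposition 2, each of $x$ and $y$ has a double point, and $\mu_V$, $\mu_{V^*}$ are Marcenko-Pastur laws with hard edges at these points. Equality in (4.1) puts the two double points at opposite ends. After a dilation, possibly negative,
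$$x=(d,d,d+4),\quad y=(d'-4,d',d'),\quad x^\sharp=(-3,1,1),\quad y^\sharp=(-1,-1,3).$$
Equality in (4.5) gives $\{-3,1\}\subset\partial V(-1)$. We also know that $\{-3,1\}\subset\partial V(d)$, so $d=-1$ by monotonicity. Likewise $d'=1$.

The left derivative of $U_{\mu_V}$ at the hard edge is $-\infty$. Thus (2.1) and convexity force $V=+\infty$ on $(-\infty,-1)$. Similarly $V^*=+\infty$ on $(1,\infty)$, so no slope of $V$ exceeds $1$. As $1\in\partial V(-1)$, it follows that $V(x)=x+c$ on $[-1,\infty)$.

2. Normalize so that $V(0)=V^*(0)=0$. The graph of $\partial V$ is a connected monotone curve through the origin. The product of the coordinates is unbounded along it, because both $V$ and $V^*$ tend to infinity. So for each $s>0$ there are real numbers $x,y>0$ with $y\in\partial V(x)$ and $xy=\pi s$.

By convexity $V(x\cos\theta)\le|\cos\theta|\,V(x)$, and the same holds for $V^*$. Hence
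$$A_V(x/2)+A_{V^*}(y/2)\le\frac2\pi\big(V(x)+V^*(y)\big)=2s .$$
Proposition 1 now gives
$$E(V)+E(V^*)\le\int_0^1\Big(2s-2s\log\frac{\pi s}4\Big)ds=\frac32+\log\frac4\pi .$$
By (2.7), equality holds for $V=|x|$.

If equality holds, then for almost every $s$ the function $V$ is linear on $[0,x]$, the function $V^*$ is linear on $[0,y]$, and $x/2$, $y/2$ attain the infima in Proposition 1. Fix such an $s$. One of $V(x)$, $V^*(y)$ is positive, say $V(x)$. Then $V^*$ vanishes near $0$, hence on $[-y,y]$. If $V^*$ were finite beyond $y$, we would have $A_{V^*}(y/2+\varepsilon)=O(\varepsilon^{3/2})$, and $y/2$ would not attain the infimum. So $V^*=\iota_{[-y,y]}$, and $V$ is a multiple of the absolute value. ∎

## 5. Reverse Brunn-Minkowski Inequality

For a convex potential $V$, the function $\widetilde V$ of (1.1) is an even convex potential. It is the largest function satisfying the hypothesis of the free Brunn-Minkowski inequality [LP, Section 6] for the pair $V$, $V(-\,\cdot)$ with equal weights. That inequality bounds $E(\widetilde V)$ above by $E(V)$. Here is the opposite bound.

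**Theorem 4 (Free Rogers-Shephard inequality).** *For every convex potential $V$,*
$$E(\widetilde V)\ge E(V)-\log\frac\pi2 .$$
*Equality is attained for $V=x+\iota_{[0,\infty)}$.*

*Proof.* As $\widetilde V$ is even and convex, the infimum defining $A_{\widetilde V}$ is attained at $c=0$. By Jensen's inequality,
$$A_{\widetilde V}(r)=\frac1\pi\int_0^\pi\widetilde V(2r|\cos\theta|)\,d\theta\ge\widetilde V(4r/\pi).$$
The arcsine average of $V$ over $[c-z,c+z]$ is at most $\frac12(V(c-z)+V(c+z))$. Hence $\widetilde V(z)\ge A_V(z/2)$, and therefore $A_{\widetilde V}(r)\ge A_V(2r/\pi)$. Proposition 1 gives
$$E(\widetilde V)\ge E(V)-\int_0^12s\log\frac\pi2\,ds,$$
which is the claim. For $V=x+\iota_{[0,\infty)}$ we have $\widetilde V(z)=|z|$, and equality follows from (2.7). ∎

## 6. Poincaré Inequality without Uniform Convexity

The Poincaré inequality of [LP, Section 7] assumes that $V(x)-\rho x^2$ is convex, and its constant vanishes with $\rho$. It is obtained by bounding the density of $\mu_V$ from below. Theorem 1 provides such a bound for every convex potential.

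Let $J_\alpha$ be the Bessel function of the first kind. The function $\nu\mapsto J_{-\nu}(\nu)$ is positive at $1/2$ and negative at $1$. Let $\nu_*\approx0.8375$ be its zero in $(1/2,1)$. The proof below shows that this zero is unique.

**Theorem 5 (Free Payne-Weinberger inequality).** *Let $V$ be a convex potential and let $[a,b]$ be the support of $\mu_V$. For every smooth $f$ on $[a,b]$,*
$$\int f'^2\,d\mu_V\ge\frac{2\nu_*}{\pi^2(b-a)^2}\int_a^b\!\!\int_a^b\Big(\frac{f(x)-f(y)}{x-y}\Big)^2\frac{-2ab+(a+b)(x+y)-2xy}{2\sqrt{(x-a)(b-x)}\sqrt{(y-a)(b-y)}}\,dx\,dy .$$
*Equality holds for some nonconstant $f$ if and only if $\mu_V$ is a Marcenko-Pastur law.*

*Proof.* Assume $[a,b]=[-2,2]$ and write $\psi(\theta)=f(2\cos\theta)=\sum_{k\ge0}f_k\cos k\theta$. By the computation in [LP, Section 7], the double integral equals $\pi^2S$, where $S=\sum_{k\ge1}kf_k^2$. We must show that $\int f'^2d\mu_V\ge\nu_*S/8$.

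Let $\beta\in[-1,1]$ be the mean of $\mu_V$ and $g$ its density. Theorem 1, the bound $\operatorname{artanh}z\ge z$ in (2.3), and Jensen's inequality give
$$g(x)\ge\int\frac{\sin\theta}{2\pi(1-t\cos\theta)}\,m(dt)\ge\frac{\sin\theta}{2\pi(1-\beta\cos\theta)}.$$
Consequently
$$\int f'^2d\mu_V\ge\frac1{4\pi}\int_0^\pi\frac{\psi'(\theta)^2}{1-\beta\cos\theta}\,d\theta.\tag{6.1}$$

Put $h=\sum_{k\ge1}f_k\sin k\theta$, so that $-\int_0^\pi\psi'h\,d\theta=\frac\pi2S$. Cauchy's inequality with the weight $1-\beta\cos\theta$ gives
$$\frac\pi2S^2\le\int_0^\pi\frac{\psi'^2\,d\theta}{1-\beta\cos\theta}\;\sum_{k\ge1}\big(f_k^2-\beta f_kf_{k+1}\big).\tag{6.2}$$
It therefore suffices to prove that
$$\nu_*\sum_{k\ge1}\big(f_k^2+|f_kf_{k+1}|\big)\le S.\tag{6.3}$$

Set $j_k=J_{k-\nu_*}(\nu_*)$. Then $j_0=0$, and $j_k>0$ for $k\ge1$ because $J_\alpha>0$ on $(0,1]$ when $\alpha\ge0$. The Bessel recurrence reads
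$$\nu_*\Big(j_k+\frac{j_{k-1}+j_{k+1}}2\Big)=kj_k,\qquad k\ge1.\tag{6.4}$$
Summing the inequalities
$$|f_kf_{k+1}|\le\frac{j_{k+1}}{2j_k}f_k^2+\frac{j_k}{2j_{k+1}}f_{k+1}^2$$
and using (6.4) proves (6.3). Equality holds exactly when $(|f_k|)_{k\ge1}$ is proportional to $(j_k)_{k\ge1}$. In particular, any zero in $(1/2,1)$ is the best constant in (6.3), which proves its uniqueness.

Equality in the theorem for a nonconstant $f$ thus requires all $f_k\ne0$ for $k\ge1$, and $|\beta|=1$. This means $m=\delta_{\pm1}$. Conversely, take $\mu_V=\mu_{-1}$ and $f_k=j_k$. This $f$ is smooth, since $j_k$ decays faster than exponentially. Then (6.1) and (6.3) are equalities. So is (6.2), because (6.4) says that $-\psi'=\nu_*(1+\cos\theta)h$. ∎

**Remark.** The proof of Theorem 2 shows that $(b-a)^2\le24\operatorname{Var}(\mu_V)$. For the second Poincaré inequality, the bounds $2/(b-a)^2\le\operatorname{Poin}(\mu_V)\le1/\operatorname{Var}(\mu_V)$ of [LP, Section 8] are therefore within a factor $12$ of each other when $V$ is convex. We do not determine the best factor.

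## 7. Unitarily Invariant Convex Bodies

Equip the space $\mathcal H_n$ of Hermitian $n\times n$ matrices with the inner product $\tau(MN)$, where $\tau=\frac1n\operatorname{Tr}$, and let $B$ be its unit ball. Call $K\subset\mathcal H_n$ an *invariant body* if it is compact, convex, invariant under unitary conjugation, and contains $0$ in its interior. With $K^\circ$ the polar body and $|\cdot|$ the volume, set
$$\mathcal P(K)=\left(\frac{|K|\,|K^\circ|}{|B|^2}\right)^{1/n^2}.$$
The argument of Section 4 applies to all such bodies, whether or not they are defined by a potential.

**Theorem 6.** *There is a universal constant $C$ such that, for every $n\ge2$ and every invariant body $K\subset\mathcal H_n$:*

1. *$\mathcal P(K)\ge e^{-1/2}-C\,\dfrac{\log n}n$.*
2. *If $K=-K$, then $\mathcal P(K)\ge\dfrac\pi4-C\,\dfrac{\log n}n$.*

*As $n\to\infty$, $\mathcal P$ tends to $\pi/4$ for the unit ball of the operator norm. It tends to $e^{-1/2}$ for*
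$$K_n=\{M:\ |\tau(M)|\le1,\ M-\tau(M)I\ge-I\},$$
*which is a cylinder over a centered and dilated copy of the set of density matrices.*

*Proof.* We may assume that $n$ is large. All error terms in the lower bounds are uniform in $K$.

*Reduction to eigenvalues.* Let $D\subset\mathbb R^n$ be the set of diagonal matrices in $K$, with inner product $\langle u,v\rangle=\frac1n\sum u_iv_i$. It is convex and permutation invariant. The diagonal part of a matrix is an average of its unitary conjugates, so the diagonal section of $K^\circ$ is $D^\circ$.

Put $Z(D)=\int_D\prod_{i\ne j}|v_i-v_j|\,dv$. By Weyl's integration formula, $|K|/Z(D)$ depends only on $n$. For $K=B$, homogeneity and Mehta's integral
$$\int_{\mathbb R^n}\prod_{i\ne j}|v_i-v_j|\,e^{-\sum v_i^2/2}\,dv=(2\pi)^{n/2}\prod_{j=1}^nj!$$
give
$$Z(D)=\frac{(n/2)^{n^2/2}(2\pi)^{n/2}\prod_{j\le n}j!}{\Gamma(n^2/2+1)}=e^{-n^2/4+O(n\log n)}.$$
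Hence, for every invariant body,
$$\log\mathcal P(K)=\frac{\log Z(D)+\log Z(D^\circ)}{n^2}+\frac12+O\Big(\frac{\log n}n\Big).\tag{7.1}$$

*A volume estimate.* Let $\ell(D)$ be the length of the interval $\{c:(c,\dots,c)\in D\}$. If this interval is $[-\alpha,\alpha']$, the corresponding one for $D^\circ$ is $[-1/\alpha,1/\alpha']$. So $\ell(D)\ell(D^\circ)\ge4$.

Let $x\in D$ have oscillation $L_x=\max x_i-\min x_i>0$, and suppose that its empirical law dominates $\mu$. We claim that
$$\log Z(D)\ge n^2\Sigma(\mu)+\log\frac{\ell(D)}{L_x}-O(n\log n).\tag{7.2}$$

By scaling, take $L_x=1$. By the Hardy-Littlewood-Pólya theorem, $D$ contains every vector whose empirical law is dominated by that of $x$. This applies to $\lambda$, where $\lambda_i$ is the average of the quantile function of $\mu$ over $[\frac{i-1}n,\frac in]$.

It also applies to every nondecreasing $u$ with mean $\bar x$ and consecutive gaps in $[0,n^{-3}]$. Indeed, the sum of the $j$ largest coordinates of $x-\bar x$ is concave in $j$, and it is at least $1/n$ for $j=1$ and $j=n-1$. The corresponding sums for $u$ are at most $1/n$.

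So $D$ contains all the vectors
$$v=\Big(1-\frac2n\Big)\lambda+\frac un+\frac1n(c,\dots,c),\qquad(c,\dots,c)\in D.$$
Taking the gaps and the mean as coordinates, we see that they fill a set of volume $n^{-4(n-1)-1}\ell(D)$. On this set $|v_i-v_j|\ge(1-\frac2n)|\lambda_i-\lambda_j|$. Finally, Jensen's inequality on each pair of distinct quantile blocks gives $\sum_{i\ne j}\log|\lambda_i-\lambda_j|\ge n^2\Sigma(\mu)$, since the diagonal blocks contribute nonpositively to $\Sigma(\mu)$. This proves (7.2).

Suppose now that $x\in D$ and $y\in D^\circ$ satisfy $L_xL_y=O(n)$, and that their empirical laws dominate $\mu$ and $\mu'$. Then (7.1) and (7.2) give
$$\log\mathcal P(K)\ge\Sigma(\mu)+\Sigma(\mu')+\frac12-O\Big(\frac{\log n}n\Big).\tag{7.3}$$

*Proof of 1.* Let $k=\lceil n/4\rceil$, and let $F$ be the space of vectors which are constant on three consecutive blocks of sizes $k,n-2k,k$. The orthogonal projection onto $F$ is an average of permutations, so it preserves $D$ and $D^\circ$.

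On $F$ set $Q_n(x)=\bar x^2-\langle x,\check x\rangle$, where $\check x$ is the reversed vector. As before $Q_n=p^2-q^2$ in orthonormal coordinates. So (4.1) and (4.2) hold with $Q_n$ in place of $Q$.

Let $x$ maximize $Q_n$ on $D\cap F\cap\{p\ge0\}$. The maximum is positive. The first order condition gives $\langle x^\sharp,v\rangle\le\langle x^\sharp,x\rangle=1$ on $D\cap F$, and hence on $D$ by projection. Thus $x^\sharp\in D^\circ$. Taking for $v$ the vector $x$ with two coordinates exchanged gives $(x_i^\sharp-x_j^\sharp)(x_i-x_j)\ge0$. So $x$ is nondecreasing, by (4.2).

In the same way we obtain a nondecreasing $y\in D^\circ\cap F$ with $y^\sharp\in D$. Then $\langle x^\sharp,y^\sharp\rangle\le1$, and (4.1) gives $Q_n(x)Q_n(y)\ge1$. Shrink $y$ so that this product equals $1$.

Since $k/n\ge1/4$, the empirical law of $x$ dominates a law $\kappa_{x'}$ with the same extreme points, whose middle point has moved by $O(L_x/n)$. As $Q(x')\ge L_x^2/16$, we have $Q(x')=Q_n(x)(1+O(1/n))$. The same holds for $y$, so $L_xL_y=O(1)$. Proposition 2 provides $\mu,\mu'$ with $\Sigma(\mu)+\Sigma(\mu')\ge-1-O(1/n)$, and (7.3) proves the first assertion.

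*Proof of 2.* The choice of $x$ and $y$ in part 2 of Theorem 3 is now replaced by Lozanovskii's factorization [L]. Let $k=\lceil n/\pi\rceil$, and let $F$ consist of the vectors
$$(-x_k,\dots,-x_1,0,\dots,0,x_1,\dots,x_k).$$
Since $D=-D$, the orthogonal projection onto $F$ preserves $D$.

Put $h_j=(2j-1)/k^2$, so that $\sum h_j=1$. Let $x$ maximize $\sum h_j\log x_j$ over the vectors of $D\cap F$ with all $x_j>0$. The first order condition says that the vector $y\in F$ with $y_j=nh_j/(2x_j)$ belongs to $D^\circ$. Permuting the $x_j$ to align the largest entries of $x$ and $y$ shows that $L_xL_y\le2n$.

Because $k/n\ge1/\pi$, the law $\frac kn(\delta_{-x_j}+\delta_{x_j})+(1-\frac{2k}n)\delta_0$ dominates $\omega_{[-x_j,x_j]}$. As in Proposition 2, it is enough to compare the means and the integrals of $u_+$. So the empirical law of $x$ dominates $\mu=\frac1k\sum_j\omega_{[-x_j,x_j]}$. By (2.6),
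$$\Sigma(\mu)\ge\frac1{k^2}\sum_{i,j}\log\frac{x_{\max(i,j)}}2=\sum_jh_j\log\frac{x_j}2.$$
Defining $\mu'$ from $y$ in the same way, we get
$$\Sigma(\mu)+\Sigma(\mu')\ge\sum_jh_j\log\frac{nh_j}8=\log\frac\pi4-\frac12+O(1/n).$$
Now (7.3) proves the second assertion.

*Sharpness.* For a convex potential $V$, the convergence of weighted Fekete energies [ST, Section III.1] states that
$$\sup_{v\in\mathbb R^n}\Big(\sum_{i\ne j}\log|v_i-v_j|-(n-1)\sum_iV(v_i)\Big)=-n^2E(V)+o(n^2).\tag{7.4}$$
The diagonal sections in our examples have volume at most $e^{O(n\log n)}$.

For $K_n$, apply (7.4) to $v-\bar v$ with $V=x+\iota_{[-1,\infty)}$. This gives $\log Z(D)\le-n^2/2+o(n^2)$. The body $K_n$ contains $\pm I$, and it contains $nP-I$ for every rank one projection $P$. Hence $K_n^\circ\subset-K_n$, and (7.1) yields $\limsup\mathcal P(K_n)\le e^{-1/2}$.

The polar of the operator norm ball is $\{M:\tau(|M|)\le1\}$. Apply (7.4) with $\iota_{[-1,1]}$ and with $|x|$. By (2.7),
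$$\frac{\log Z(D)+\log Z(D^\circ)}{n^2}\le-\log2+\log\frac\pi2-\frac12+o(1).$$
By (7.1), the upper limit of $\mathcal P$ is at most $\pi/4$. ∎
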